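# Weighted First Order Model Counting with Cycle Length Axioms: A Dichotomy for Forbidden Lengths, Thresholds and Residues

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted First Order Model Counting (WFOMC) underlies exact inference in many statistical relational models. A logic is *domain-liftable* if its WFOMC takes time polynomial in the domain size. Malhotra and Serafini proved that two-variable logic with counting quantifiers ($\mathrm C^2$) and cardinality constraints stays domain-liftable when one relation is required to have no directed cycle. We ask what happens when only some cycles are forbidden. We consider all finite conjunctions of the conditions "no cycle of length $f$", "no cycle of length at least $f$" and "no cycle of length $a$ modulo $p$". Such an axiom is domain-liftable if it allows finitely many lengths, or if it allows exactly the multiples of some $d$, possibly without the lengths 1 and 2. In every other case it is $\#\mathrm P_1$-hard, already with unit weights. For instance, odd cycles can be forbidden in polynomial time, whereas forbidding even cycles is hard. We also show that allowing at most $\nu$ pairwise disjoint cycles is $\#\mathrm P_1$-hard for every fixed $\nu\ge1$.

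## 1 Introduction

Statistical relational models, such as Markov logic networks, define distributions over the interpretations of a first-order language. Inference in them reduces to *Weighted First Order Model Counting* (WFOMC), that is, to evaluating
$$\mathrm{wfomc}(\Phi,n)=\sum_{\omega\models\Phi}\mathrm w(\omega),$$
where $\omega$ ranges over the interpretations on $n$ elements. This takes time polynomial in $n$ for the two-variable fragment $\mathrm{FO}^2$ [19, 20] and its extension $\mathrm C^2$ with counting quantifiers [6]. With three variables it can be $\#\mathrm P_1$-hard [1].

Structure that $\mathrm C^2$ cannot express may be added as an *axiom* on a distinguished relation $R$. Malhotra and Serafini [8] showed that the Directed Acyclic Graph (DAG) axiom preserves tractability. The same holds for trees [2], linear orders [17], connected graphs and forests [9], and bipartite and strongly connected graphs [4]. In contrast, two acyclic relations give $\#\mathrm P_1$-hardness [5, 18], as does a unary function symbol [7].

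The DAG axiom was motivated by data such as citation networks. These are only nearly acyclic, since papers written at the same time can cite one another in short cycles. This suggests the question:

> *Which directed cycles can be allowed back into the DAG axiom without losing domain-liftability?*

In this paper we answer it for every axiom that forbids finitely many single lengths, upper ranges of lengths and residue classes of lengths (Theorem 7). The underlying logic is always $\mathrm C^2$ with cardinality constraints. Some instances, for fixed $\ell$, are:

| $R$ has no directed cycle of | WFOMC |
|---|---|
| any length | polynomial [8] |
| length greater than $\ell$ | polynomial for every $\ell$ |
| length at most $\ell$, or of length exactly $\ell$ | polynomial for $\ell\le2$, $\#\mathrm P_1$-hard for $\ell\ge3$ |
| odd length | polynomial |
| even length | $\#\mathrm P_1$-hard |

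Unlike those of [5], our lower bounds use an axiom on a single relation, and some apply very close to acyclicity. All models of our hard sentence for even cycles become DAGs when two named vertices are deleted. With one named vertex the problem is tractable (Remark 2). The same construction shows that it is hard to require that every two cycles intersect (Theorem 8).

The main algorithmic work concerns bounded cycle lengths. These digraphs are intricate even when all cycles have length three [15]. Their treewidth is unbounded, so the counting algorithm of Zou et al. [21] does not apply. We count them by averaging over a random recursive decomposition.

## 2 Background

We fix notation, reduce WFOMC to a sum over digraphs, and recall the counting tools that we need.

### 2.1 Basic Notation

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$ and $d\mathbb N=\{d,2d,\dots\}$. The symbol $\mathbb 1[P]$ is the truth value of $P$. Bold letters denote vectors of non-negative integers, with $|\mathbf k|=\sum_ik_i$ and $\binom{\mathbf k}{\mathbf k'}=\prod_i\binom{k_i}{k'_i}$.

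Paths and cycles are directed and do not repeat vertices. Their length is their number of arcs, and $\mathrm{dist}(x,y)$ is the length of a shortest path from $x$ to $y$. A digraph is *strong* if every vertex can reach every other. A *component* always means a strong component. A *cross arc* joins two different components.

The *profile* of a list of subsets of a set $X$ is the vector of sizes of the regions of its Venn diagram. Lists of bounded length have polynomially many profiles. So if a summand depends only on the profile, a sum over all such lists reduces to polynomially many terms with multinomial coefficients. We call this *grouping by profiles*.

### 2.2 WFOMC

All predicates are unary or binary. The logic $\mathrm C^2$ has two variables and the quantifiers $\exists^{=j}$, $\exists^{\le j}$ and $\exists^{\ge j}$. A *cardinality constraint* bounds or fixes the number of true ground atoms of a predicate. Each predicate has one rational weight for its true ground atoms and one for its false ones, and $\mathrm w(\omega)$ is the product over all ground atoms. We write $\omega_R$ for the digraph of $R$ in $\omega$.

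As in [4], the sentence is fixed. The input is $n$ in unary, together with the numbers in the cardinality constraints. The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input.

**Definition 1.** An axiom $Ax(R)$ is *domain-liftable* if $\mathrm{wfomc}(\Phi\land Ax(R),n)$ is computable in polynomial time for every $\mathrm C^2$ sentence $\Phi$ with cardinality constraints and all weights. It is *$\#\mathrm P_1$-hard* if, for some such $\Phi$ with all weights equal to 1, this function is $\#\mathrm P_1$-hard under polynomial-time Turing reductions.

**Theorem 1** ([6, 20]; see also [5, Lemma 2.3]). *For every $\mathrm C^2$ sentence $\Phi$ with cardinality constraints there is a quantifier-free $\Phi'(x,y)$ with the following property. For any axiom $Ax(R)$, the value $\mathrm{wfomc}(\Phi\land Ax(R),n)$ is computable in polynomial time from the values of $\mathrm{wfomc}(\forall xy.\Phi'\land Ax(R),n)$ at polynomially many weight functions of polynomial bit length.*

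In particular, our lower bounds transfer to $\mathrm{FO}^2$ if the weights are part of the oracle's input, which is the convention of [5].

A *1-type* is a truth assignment to the atoms in one variable. A *2-table* is a truth assignment to the atoms containing both $x$ and $y$. Number the 1-types that satisfy $\Phi'(x,x)$ from $1$ to $u$, and let $w_i$ be the weight of type $i$.

Take distinct $x,y$ of types $i,j$, and let $a,b\in\{0,1\}$. Let $\rho^{ab}_{ij}$ be the total weight of the 2-tables that satisfy $\Phi'(x,y)\land\Phi'(y,x)$ and give $R(x,y)$ and $R(y,x)$ the values $a$ and $b$. We have $\rho^{ab}_{ij}=\rho^{ba}_{ji}$. For a loopless digraph $G$ with typed vertices, let $\mathrm w(G)$ be the product of these *pair weights* over all unordered pairs of vertices. Different pairs involve disjoint sets of ground atoms. Hence, for an axiom that ignores loops,
$$\mathrm{wfomc}(\forall xy.\Phi'\land Ax(R),n)=\sum_{|\mathbf k|=n}\frac{n!}{\prod_ik_i!}\prod_iw_i^{k_i}\sum_G\mathrm w(G).\tag{1}$$
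Here $G$ ranges over the loopless digraphs satisfying the axiom on a fixed set with $k_i$ vertices of type $i$. To forbid loops, we discard the types containing $R(x,x)$. To forbid cycles of length 2, we set $\rho^{11}_{ij}=0$.

**Remark 1.** Every number in our algorithms is a signed sum of $2^{\mathrm{poly}(n)}$ products. Each product has $\mathrm{poly}(n)$ factors, which are weights or reciprocals of integers of size $O(n)$. Bit lengths are therefore polynomial in $n$ and in the bit length of the weights, and we count only arithmetic operations.

### 2.3 Principle of Inclusion-Exclusion

For finite sets $Q$ and $A$, the binomial theorem gives
$$\mathbb 1[Q=A]=\sum_{Z\subseteq A}(-1)^{|A\setminus Z|}\,\mathbb 1[Q\subseteq Z].\tag{2}$$
This replaces an exact description of $Q$ by conditions that only exclude elements from it. The same cancellation drives the Skolemization of [20].

### 2.4 Counting Digraphs by Their Components

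Let $X$ be a set whose elements have boundedly many types. An *assembly* on $X$ is a partition into blocks, together with arcs between vertices of different blocks, such that contracting the blocks leaves no cycle. Its weight is the product of the following factors:

- $s(\mathbf k')$ for each block with type counts $\mathbf k'$;
- $\alpha_{ij}=\alpha_{ji}$ for each non-adjacent pair of types $i,j$ in different blocks;
- $\beta_{ij}$ for each arc from type $i$ to type $j$.

Let $a(\mathbf k)$ be the total weight of the assemblies on a set with type counts $\mathbf k$. Suppose that $s$ gives the total weight of a family of strong digraphs, and that $\alpha=\rho^{00}$ and $\beta=\rho^{10}$. Then $a$ gives the total weight of the digraphs with all components in that family.

The following is a typed version of a recurrence of Robinson [14]; see also [12]. When all blocks are single vertices, it is the recurrence behind [8].

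**Proposition 1.** *Each of the tables $(a(\mathbf k))_{|\mathbf k|\le n}$ and $(s(\mathbf k))_{0<|\mathbf k|\le n}$ is computable from the other in polynomial time.*

*Proof.* Let $q(\mathbf k)$ be the total weight of the assemblies without arcs, with an extra factor $-1$ per block. We have $q(\mathbf 0)=a(\mathbf 0)=1$. For $\mathbf k\ne\mathbf 0$, fix a vertex and let $\mathbf e$ be the unit vector of its type. Splitting off its block gives
$$q(\mathbf k)=-\sum_{\substack{\mathbf k'+\mathbf k''=\mathbf k\\ \mathbf k'\ge\mathbf e}}\binom{\mathbf k-\mathbf e}{\mathbf k'-\mathbf e}s(\mathbf k')\,q(\mathbf k'')\prod_{i,j}\alpha_{ij}^{k'_ik''_j}.$$
A non-empty assembly has a block with no incoming arc. So the sum of $(-1)^{|J|}$ over all sets $J$ of such blocks is zero. Summing over assemblies and grouping by the union of $J$ gives
$$0=\sum_{\mathbf k'+\mathbf k''=\mathbf k}\binom{\mathbf k}{\mathbf k'}q(\mathbf k')\,a(\mathbf k'')\prod_{i,j}(\alpha_{ij}+\beta_{ij})^{k'_ik''_j}.$$
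In these equations $s(\mathbf k)$, $q(\mathbf k)$ and $a(\mathbf k)$ have coefficients $\pm1$, and all other arguments are smaller. We can thus solve in either direction, in order of increasing $|\mathbf k|$. ∎

### 2.5 Counting Tilings

A *tiling system* is a finite set of tiles with two binary relations $\mathit{Hor}$ and $\mathit{Ver}$. A *tiling* of a square places a tile in each cell, so that left–right neighbours are in $\mathit{Hor}$ and upper–lower neighbours are in $\mathit{Ver}$.

**Theorem 2** ([5, Lemma 3.2]). *There is a tiling system with tiles $\sigma_1,\dots,\sigma_4$ for which the following is $\#\mathrm P_1$-hard: given $a,b\ge1$ in unary, count the tilings of the square of side $a+b+2$ with first row $\sigma_1\sigma_2\sigma_3^a\sigma_4^b$.*

We use a normal form, which is derived in the Appendix.

**Proposition 2.** *There is a tiling system with tiles $\sigma_0,\sigma_*$ for which the following is $\#\mathrm P_1$-hard: given $m\in3\mathbb N$ and $k$ in unary, compute the number $\mathrm{Til}(m,k)$ of tilings of the $m\times m$ square with $\sigma_0$ in the top left corner and exactly $k$ copies of $\sigma_*$.*

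## 3 WFOMC with Cycle Length Axioms

We first define the axioms. We then prove two lower bounds (Theorems 3 and 4) and two upper bounds (Theorems 5 and 6), and combine them into the dichotomy. Finally, we consider disjoint cycles.

**Definition 2.** For $L\subseteq\mathbb N$, an interpretation $\omega$ satisfies $\mathit{Cyc}_L(R)$ if every cycle of $\omega_R$ has its length in $L$. The set $L$ is *basic* if $\mathbb N\setminus L$ is a finite union of sets of the forms $\{f\}$, $\{f,f+1,\dots\}$ and $\{j\in\mathbb N:j\equiv a\pmod p\}$.

The DAG axiom is $\mathit{Cyc}_\emptyset(R)$.

### 3.1 Stretching and Frames

Both lower bounds are easier to describe if one vertex may contribute several units to the length of a cycle. Call a sentence *one-way* if it is a conjunction of cardinality constraints on unary predicates and formulas of the forms
$$\forall xy.\,\theta,\qquad\forall x.\,(\psi(x)\to\exists^{=j}y.\,\theta),\qquad\forall y.\,(\psi(y)\to\exists^{=j}x.\,\theta).$$
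Here $\psi$ is a Boolean combination of unary atoms. The formula $\theta$ is a Boolean combination of unary atoms and atoms $P(x,y)$, with the arguments in this order.

**Proposition 3.** *Let $\Phi$ be a one-way sentence that partitions the domain into unary predicates $U_i$ of prescribed sizes $n_i$. Give each element of $U_i$ a fixed* span *$\lambda_i\in\mathbb N$, and put $n=\sum_in_i$ and $n'=\sum_i\lambda_in_i$. Let $N$ be the number of models of $\Phi$ on $[n]$ in which the total span of every $R$-cycle is in $L$. There is a $\mathrm C^2$ sentence $\Psi$ with cardinality constraints, fixed apart from the numbers in these constraints, such that $\Psi\land\mathit{Cyc}_L(R')$ has exactly $N\cdot n'!/n!$ models on $[n']$.*

The proof replaces each element by a path and is given in the Appendix. We now fix the tiling system of Proposition 2.

**Definition 3.** A *frame* is a finite set of *cells*, each carrying a tile, with subsets $\mathit{Left}$ and $\mathit{Top}$ and partial injections $H$ and $V$ of the cells. It must satisfy the following conditions wherever $Hx$ or $Vx$ is defined.

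1. $x\in\mathit{Top}\iff Hx\in\mathit{Top}$, and $x\in\mathit{Left}\iff Vx\in\mathit{Left}$.
2. The tiles of $(x,Hx)$ are in $\mathit{Hor}$ unless $Hx\in\mathit{Left}$. The tiles of $(x,Vx)$ are in $\mathit{Ver}$ unless $Vx\in\mathit{Top}$.
3. Every cell of $\mathit{Left}\cap\mathit{Top}$ carries $\sigma_0$.

The *size* of a frame is the vector listing the number of cells, $|\mathit{Left}|$, $|\mathit{Top}|$, $|\mathit{Left}\cap\mathit{Top}|$ and the number of copies of $\sigma_*$.

A tiling counted by $\mathrm{Til}(m,k)$ gives a frame of size $\mathbf n_{m,k}=(m^2,m,m,1,k)$, in which $H$ moves right and $V$ moves down. We call it a *square*. Squares have no non-trivial automorphisms, and different tilings give non-isomorphic squares.

### 3.2 Forbidding a Residue Class

Call a frame *open* if the ranges of $H$ and $V$ are the complements of $\mathit{Left}$ and $\mathit{Top}$, respectively. Let $\mathit{Right}$ and $\mathit{Bottom}$ be the sets where $H$ and $V$, respectively, are undefined. Let $\Gamma$ be the digraph with arcs $x\to Hx$ and $x\to Vx$. The frame is *linked* if $\Gamma$ has a $\mathit{Left}$–$\mathit{Right}$ path and a $\mathit{Top}$–$\mathit{Bottom}$ path with no common vertex.

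The absence of two such paths is classically tied to planarity [16], as is the absence of even cycles [13] or of disjoint cycles [10]. We need none of these structure theorems. As in the grid construction of [5], having exactly $m^2$ cells leaves no room for anything but the grid.

**Proposition 4.** *An open frame of size $\mathbf n_{m,k}$ is unlinked if and only if it is isomorphic to a square.*

*Proof.* Suppose the frame is unlinked. Following $H$ from the cells of $\mathit{Left}$ gives $m$ disjoint $\mathit{Left}$–$\mathit{Right}$ paths, the *rows*. Following $V$ from $\mathit{Top}$ gives $m$ disjoint $\mathit{Top}$–$\mathit{Bottom}$ paths, the *columns*. Every row meets every column. Since there are only $m^2$ cells, each row meets each column exactly once, and there are no other cells.

By condition 1, $\mathit{Top}$ is a union of rows. It has $m$ cells, so it is a single row, and it contains the first cell of every column. Suppose some row visits column $c$ before column $c'$, while the top row visits $c'$ before $c$. Follow the top row to $c'$, descend along $c'$ to the other row, and follow that row to its end. This $\mathit{Left}$–$\mathit{Right}$ path misses $c$, a contradiction. So all rows visit the columns in the same order. By symmetry, all columns visit the rows in the same order, and the frame is a square.

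Conversely, take a $\mathit{Left}$–$\mathit{Right}$ path and a $\mathit{Top}$–$\mathit{Bottom}$ path in a square. Extend the first horizontally and the second vertically to doubly infinite paths in $\mathbb Z^2$. Each meets every line $i+j=s$ exactly once. When $s$ increases by one, the difference of their horizontal coordinates changes by at most one. This difference is negative for small $s$ and positive for large $s$, so the extended paths meet. A common point lies inside the square, and hence on both original paths. ∎

**Theorem 3.** *Let $L\subseteq\mathbb N$. Suppose there are $a,b,p\in\mathbb N$ such that, for all $j\ge1$, we have $a+jp\in L$, $b+jp\in L$ and $a+b+jp\notin L$. Then $\mathit{Cyc}_L(R)$ is $\#\mathrm P_1$-hard.*

*Proof.* Consider structures consisting of an open frame of size $\mathbf n_{m,k}$ and two further elements $z_1,z_2$, each named by a unary predicate. Let $R$ consist of the arcs of $\Gamma$ and all arcs
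$$\mathit{Bottom}\to z_1\to\mathit{Left},\qquad\mathit{Right}\to z_2\to\mathit{Top}.$$
A one-way sentence describes these structures, using unary predicates for the tiles, the four sides and the corner. Give the cells span $p$, and give $z_1$ and $z_2$ spans $a$ and $b$.

A cycle through both $z_1$ and $z_2$ exists exactly when the frame is linked. Its total span is $a+b+jp$ with $j\ge1$, which is not in $L$.

If the frame is unlinked, it is a square by Proposition 4, so $\Gamma$ is acyclic. Every cycle then contains exactly one of $z_1,z_2$ and at least one cell. Its total span is $a+jp$ or $b+jp$, which is in $L$.

Thus exactly $(m^2+2)!\,\mathrm{Til}(m,k)$ structures on $[m^2+2]$ have all total spans in $L$. Propositions 2 and 3 finish the proof. ∎

**Example 1.** The axiom "no even cycle" is $\#\mathrm P_1$-hard: take $a=b=1$ and $p=2$.

**Remark 2.** Every model in this reduction becomes acyclic when two named vertices are deleted. One vertex would not suffice for a basic $L$. Indeed, suppose we count models in which all cycles contain a named vertex $r$. Apply the DAG axiom of [8] to $R$ without the arcs entering $r$. Take a deterministic automaton that recognises $L$ in unary. For each state, let a unary predicate mark the ends of the paths from $r$ whose length leads to that state. These predicates obey an $\mathrm{FO}^2$ recursion, which has a unique solution on a DAG. The axiom $\mathit{Cyc}_L(R)$ is then an $\mathrm{FO}^2$ condition on the in-neighbours of $r$.

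### 3.3 Forbidding a Single Length

Put $e_0=(0,0)$, $e_1=(1,0)$ and $e_2=(0,1)$ in $\mathbb Z_3^2$. A *closed frame* is a frame in which $H$ and $V$ are commuting permutations, together with a colouring of the cells by $\mathbb Z_3^2$. Applying $H$ must add $e_1$ to the colour, and applying $V$ must add $e_2$. Let $\mathrm{Fr}(\mathbf n)$ be the number of closed frames of size $\mathbf n$ on $[n]$, where $n$ is the first coordinate of $\mathbf n$.

**Proposition 5.** *Computing $\mathrm{Fr}(\mathbf n)$, for $\mathbf n$ in unary, is $\#\mathrm P_1$-hard.*

*Proof.* Let $\mathrm{Con}(\mathbf n)$ count the closed frames in which the group generated by $H$ and $V$ has a single orbit. Splitting off the orbit of a fixed cell gives
$$\mathrm{Fr}(\mathbf n)=\sum_{\substack{\mathbf n'+\mathbf n''=\mathbf n\\ n'\ge1}}\binom{n-1}{n'-1}\mathrm{Con}(\mathbf n')\,\mathrm{Fr}(\mathbf n''),\qquad\mathrm{Fr}(\mathbf 0)=1.$$
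So $\mathrm{Con}$ is computable from $\mathrm{Fr}$ in polynomial time.

Take a single-orbit frame of size $\mathbf n_{m,k}$, and let $o$ be its cell in $\mathit{Left}\cap\mathit{Top}$. The $H$-orbit of $o$ lies in $\mathit{Top}$, and its $V$-orbit lies in $\mathit{Left}$. Their lengths $m_1,m_2$ are therefore at most $m$. Since $H$ and $V$ commute, $(i,j)\mapsto H^iV^jo$ maps $\mathbb Z_{m_1}\times\mathbb Z_{m_2}$ onto the $m^2$ cells. Hence $m_1=m_2=m$, the map is a bijection, and the two orbits equal $\mathit{Top}$ and $\mathit{Left}$.

These frames are therefore exactly the coloured squares closed up into a torus. For $m\in3\mathbb N$, each torus has nine colourings. Thus $\mathrm{Con}(\mathbf n_{m,k})=9\,(m^2)!\,\mathrm{Til}(m,k)$. ∎

**Theorem 4.** *Let $L\subseteq\mathbb N$. Suppose there is $f\ge3$ with $f\notin L$ and $jf\in L$ for all $j\ge2$. Then $\mathit{Cyc}_L(R)$ is $\#\mathrm P_1$-hard.*

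*Proof.* Partition the domain into sets $X_1,X_2,X_3$ of size $n$. Every element has a colour in $\mathbb Z_3^2$, a tile, and truth values for $\mathit{Left}$ and $\mathit{Top}$. On $X_1$, cardinality constraints fix the counts in $\mathbf n$. We require the following.

- For $i=0,1,2$, the predicates $g_i$ and $h_i$ are bijections $g_i:X_1\to X_2$ and $h_i:X_2\to X_3$ that add $e_i$ to the colour.
- The maps $g_0$ and $h_0$ preserve tiles, $\mathit{Left}$ and $\mathit{Top}$.
- Conditions 1–3 of Definition 3 hold with $g_1,g_2$ in place of $H,V$.
- The relation $R$ consists of the graphs of the six bijections and some arcs from $X_3$ to $X_1$.
- For every $y\in X_1$, exactly six elements $x\in X_3$ satisfy $\neg R(x,y)$.

This is a one-way sentence. Give $X_1,X_2,X_3$ the spans $1,1,f-2$. Every cycle has $3j$ vertices for some $j$, and total span $jf$. So all total spans lie in $L$ exactly when $R$ has no triangle.

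There is no triangle through $y\in X_1$ exactly when all the points $h_jg_i(y)$ are among the six elements of $X_3$ with no arc to $y$. The sums $e_i+e_j$ with $i\le j$ are six distinct elements of $\mathbb Z_3^2$. Hence the points $h_jg_i(y)$ show six different colours, and points of equal colour must coincide. It follows that $R$ has no triangle exactly when
$$h_jg_i=h_ig_j\quad\text{for all }i,j$$
and the missing arcs into each $y$ are those from the points $h_jg_i(y)$.

Put $H=g_0^{-1}g_1$ and $V=g_0^{-1}g_2$. The equations with $i=0$ say that $h_j=h_0g_jg_0^{-1}$. The remaining equation then says that $HV=VH$. So a triangle-free model amounts to a partition of the domain, two arbitrary bijections $g_0,h_0$, and a closed frame of size $\mathbf n$ on $X_1$. There are $\frac{(3n)!}{n!}\mathrm{Fr}(\mathbf n)$ such models. Now apply Propositions 3 and 5. ∎

### 3.4 Lengths Divisible by $d$

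For the upper bounds, Theorem 1 and equation (1) leave us with one task. We must sum $\mathrm w(G)$ over the loopless digraphs on a typed set that have all cycle lengths in $L$. In this subsection and the next, digraphs are loopless.

**Theorem 5.** *If $d\mathbb N\setminus\{1,2\}\subseteq L\subseteq d\mathbb N\cup\{1\}$ for some $d\ge1$, then $\mathit{Cyc}_L(R)$ is domain-liftable.*

*Proof.* Loops and 2-cycles are handled as described after equation (1), so assume $L=d\mathbb N$. A *potential* is a map from the vertices to $\mathbb Z_d$ that increases by one along each arc. A strong digraph with a cycle length not divisible by $d$ has no potential. Otherwise all its closed walks have length divisible by $d$. Any value at one vertex then extends uniquely to a potential, so there are exactly $d$ potentials.

Refine each type by an element of $\mathbb Z_d$. Set a pair weight to zero if it describes an arc along which this element does not increase by one. The total weight of *all* digraphs on a set with refined types is the product of $\sum_{a,b}\rho_{ij}^{ab}$ over its pairs. From these totals, Proposition 1 computes the total weights of the strong digraphs.

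Now sum over the refinements, grouping by profiles, and divide by $d$. This gives the total weight of the strong digraphs with all cycle lengths in $d\mathbb N$. Every cycle lies in one component, so a second application of Proposition 1 finishes the proof. ∎

### 3.5 Finitely Many Lengths

Fix a finite set $L$, and put
$$\ell=\max(L\cup\{2\}),\qquad M=2\ell^4,\qquad K=2\ell M+1.$$
Call a digraph *good* if it is strong and all its cycle lengths are in $L$. By Proposition 1, it suffices to compute the total weight of the good digraphs.

**Example 2.** Let $L=\{3\}$. Take any bipartite graph without isolated vertices, and direct its edges from one side $A$ to the other side $B$. Add a vertex $r$ with all arcs $B\to r\to A$. The result is good, so good digraphs have unbounded treewidth. Chains of triangles show that they also have unbounded diameter.

We will delete a vertex and recurse into the remaining components. Each deleted vertex leaves behind constraints on paths, and the recursion can be deep. The main point is that every constraint can be forgotten after a bounded number of levels.

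#### 3.5.1 Eliminations

Let $r$ be a vertex of $G$ and $C$ a component of $G-r$. A vertex of $C$ is an *entry* if it has an in-neighbour in $G$ outside $C$. It is an *exit* if it has an out-neighbour in $G$ outside $C$. The components of $G-r$ are ordered acyclically, so $G$ is strong if and only if each of them has an entry and an exit.

**Definition 4.** An *elimination* $T$ of a strong digraph $G$, rooted at $r$, chooses for each component $C$ of $G-r$ an entry $r_C$ and an elimination $T_C$ of $G[C]$ rooted at $r_C$. The *depth* of $r$ is $\mathrm{dep}(r)=0$. The depth of $v\in C$ is one more than its depth in $T_C$. In a *random elimination*, all entries are chosen uniformly and independently.

**Proposition 6.** *Let $G$ be good, with an elimination rooted at $r$.*

1. *Every path from $x$ to $y$ has length at most $\ell\cdot\mathrm{dist}(y,x)$.*
2. *Every entry and every exit lies on a cycle through $r$.*
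3. *Both $\mathrm{dist}(v,r)$ and $\mathrm{dist}(r,v)$ are at most $\ell\cdot\mathrm{dep}(v)$.*
4. *$\mathrm{dep}(v)\le\ell\cdot\mathrm{dist}(v,r)$.*

*Proof.* (1) Append a shortest path from $y$ to $x$, and decompose the resulting closed walk into cycles. Each cycle uses an arc of the appended path. So there are at most $\mathrm{dist}(y,x)$ cycles, each of length at most $\ell$.

(2) An arc entering or leaving $C$ lies on a cycle, because $G$ is strong. This cycle cannot be contained in $G-r$.

(3) By (2), the distances between $r$ and $r_C$ are at most $\ell$. Now use induction in $G[C]$.

(4) By (1), it suffices to find a path from $r$ to $v$ of length at least $\mathrm{dep}(v)$. Let $v\in C$, and take a cycle through an arc $x\to r_C$ with $x\notin C$. It passes through $r$. Its section from $r$ to $r_C$ meets $C$ only in $r_C$, since otherwise $x$ would belong to $C$. Append the path from $r_C$ to $v$ that induction provides in $G[C]$. ∎

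The next proposition recognises good digraphs using only the entries, the exits, and short paths of small depth.

**Proposition 7.** *Let $G$ be strong, with an elimination rooted at $r$, and suppose all components of $G-r$ are good. Let $B$ be the set of entries and exits. Let $G_K$ be the subgraph induced by the vertices of depth at most $K$. Then $G$ is good if and only if all of the following hold.*

- **(G1)** *Every vertex of $B$ has depth at most $\ell^2$.*
- **(G2)** *No path in $G_K$ from $r$ to $B$ has length in $\{M+1,\dots,2M\}$.*
- **(G3)** *No cycle in $G_K$ through $r$ has length in $\{2,\dots,2M\}\setminus L$.*

*Proof.* Suppose $G$ is good. By Proposition 6(2), every $b\in B$ has $\mathrm{dist}(b,r)\le\ell$. Parts (4) and (1) now give (G1) and (G2), and (G3) is immediate.

Conversely, assume (G1)–(G3). A cycle avoiding $r$ lies in a good component, so consider a cycle $Z$ through $r$. Cut the path $Z-r$ at the cross arcs of $G-r$. Each piece runs inside a component $C$, from an entry $x$ to an exit $y$.

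We apply Proposition 6 in $G[C]$, with distances measured there. By (G1), $x$ and $y$ have depth less than $\ell^2$ in $T_C$. So their distances to and from $r_C$ are less than $\ell^3$. It follows that $\mathrm{dist}(y,x)<2\ell^3$, and the piece has length less than $M$. Each vertex $v$ of the piece then has $\mathrm{dist}(v,r_C)<M+\ell^3\le2M$. Its depth in $T_C$ is thus at most $2\ell M$. Hence $Z$ lies in $G_K$.

Number the vertices of $Z$ from $0$, starting at $r$. Positions $1$ and $|Z|-1$ belong to $B$, and consecutive positions in $B$ differ by at most $M$. If $|Z|>2M$, the first position in $B$ beyond $M$ is at most $2M$, contradicting (G2). So $|Z|\le2M$, and (G3) gives $|Z|\in L$. ∎

#### 3.5.2 Patterns and Queries

**Definition 5.** A *pattern* is a tuple $\pi=(Y_1,\dots,Y_t;D)$, where $Y_1,\dots,Y_t$ are vertex sets, $1\le t\le2M+1$ and $0\le D\le K$. We call $D$ its *horizon*. An *occurrence* of $\pi$ is a path $v_1\dots v_t$ with $v_i\in Y_i$ and $\mathrm{dep}(v_i)\le D$ for all $i$. A list $\Pi$ of patterns is *avoided* if none of its members occurs. The *shape* of $\Pi$ is the list of its pairs $(t,D)$.

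For a typed set $X$ and $r\in X$, define
$$S(X,r,\Pi)=\sum_{G\text{ good on }X}\mathrm w(G)\,\Pr_T[(G,T)\text{ avoids }\Pi],$$
where $T$ is a random elimination rooted at $r$. The total weight of the good digraphs on $X$ is $S(X,r,\emptyset)$.

Put $X'=X\setminus\{r\}$. A digraph $G$ on $X$ is determined by $G'=G-r$ and the sets $I$ and $O$ of in-neighbours and out-neighbours of $r$. Let $T'$ choose, for each component $C$ of $G'$, an arbitrary root $r_C$ and an elimination $T_C$ rooted there. Define depths as in Definition 4. If $G$ is strong and every $r_C$ is an entry, then $T'$ is an elimination of $G$.

We inspect $(G',T')$ through two kinds of *queries*, each answered by a set.

- An *inner query* names a pattern. It asks for the first vertices, or for the last vertices, of those occurrences that lie within one component of $G'$.
- A *cross query* names two sets $Y,Y'$. It asks for the tails, or for the heads, of the cross arcs of $G'$ from $Y$ to $Y'$.

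A *program* is a finite decision tree, independent of $X$, that works on a list of subsets of $X$. Each step does one of four things:

- it appends a Boolean combination of listed sets;
- it appends the answer to a query made from listed sets;
- it appends a uniformly random singleton from a listed set, rejecting if that set is empty;
- it branches on whether a listed set is empty.

Each leaf accepts or rejects.

**Proposition 8.** *There is a constant $c$, depending only on $\ell$, with the following property. Fix a shape with at most $N_D$ patterns of horizon $D$, for each $D$. There is a program, whose input is $\{r\},I,O$, two sets $E_{\rm in},E_{\rm out}$ and a list $\Pi$ of that shape, such that:*

1. *On every branch it asks at most $c(1+N_D)$ inner queries of horizon $D$.*
2. *It always rejects unless $E_{\rm in}$ and $E_{\rm out}$ are the sets of entries and exits.*
3. *Suppose they are these sets, $G$ is strong, the components of $G'$ are good, and $T'$ is an elimination of $G$. Then, whatever its random choices, it accepts exactly when $G$ is good and $(G,T')$ avoids $\Pi$.*

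*Proof.* We build a test for the occurrence of a single pattern $\pi=(Y_1,\dots,Y_t;D)$ in three steps. All their inner queries have horizon $D$.

*Step 1: first vertices of occurrences in $G'$.* Let $Q_i$ be the set of first vertices of occurrences of $(Y_i,\dots,Y_t;D)$ in $G'$. Write $\mathrm{first}(\cdot)$ for the answer to an inner query for first vertices. Write $\mathrm{tail}(Q)$ for the set of tails of cross arcs with head in $Q$. Then
$$Q_i=\mathrm{first}(Y_i,\dots,Y_t)\ \cup\bigcup_{i\le j<t}\mathrm{first}\big(Y_i,\dots,Y_{j-1},\,Y_j\cap\mathrm{tail}(Q_{j+1})\big).$$
For one inclusion, cut an occurrence at its first cross arc. For the other, a walk never returns to a component it has left, so the concatenated pieces form a path. The program can thus compute $Q_t,\dots,Q_1$.

*Step 2: finding an occurrence in $G'$.* If $Q_1$ is empty, there is none. Otherwise draw $v_1$ from $Q_1$. If $t>1$, ask for the last vertices of inner occurrences of $(\{v_1\},X';D)$ and for the heads of cross arcs from $v_1$. The union $W$ of the answers consists of out-neighbours of $v_1$ and includes all those of depth at most $D$. Continue with $(Y_2\cap W,Y_3,\dots,Y_t;D)$, after removing $v_1$ from every set.

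*Step 3: occurrences through $r$.* There is an occurrence with $v_j=r$ exactly when $r\in Y_j$ and $G'$ contains disjoint occurrences of
$$\pi^-=(Y_1,\dots,Y_{j-1}\cap I;D)\quad\text{and}\quad\pi^+=(Y_{j+1}\cap O,\dots,Y_t;D).$$
Here a pattern with no sets has one occurrence, the empty one.

We decide this by branching, in the manner of Monien [11]. Start with $Z=\emptyset$. Use Step 2 to look for an occurrence $P$ of $\pi^+$ disjoint from $Z$, and abandon the branch if there is none. If Step 1 shows that $\pi^-$ has an occurrence disjoint from $P$, report success. Otherwise, if fewer than $j-1$ vertices have been added to $Z$, try $Z\cup\{z\}$ for each vertex $z$ of $P$.

A reported success is correct. Conversely, let $A^-$ and $A^+$ be disjoint occurrences of $\pi^-$ and $\pi^+$, and suppose $Z\subseteq A^-$. Then some $P$ is found, because $A^+$ avoids $Z$. If success is not reported, then $P$ meets $A^-$ in a vertex outside $Z$. So some branch enlarges $Z$ within $A^-$. Since $|A^-|=j-1$, success is eventually reported.

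Together these steps decide whether $\pi$ occurs in $G$, in a number of steps bounded in terms of $\ell$.

The program begins with two cross queries. It rejects unless $E_{\rm in}$ consists of $O$ and the heads of cross arcs, and $E_{\rm out}$ consists of $I$ and their tails. With $B=E_{\rm in}\cup E_{\rm out}$, it checks (G1) by the inner query $(X';\ell^2)$. It checks (G2) and (G3) by testing at most $3M$ patterns of the forms $(\{r\},X,\dots,X,B;K)$ and $(\{r\},X,\dots,X,I;K)$. Finally, it checks that no member of $\Pi$ occurs. Proposition 7 gives correctness. ∎

For $C\subseteq X'$, let $\Pi\downarrow C$ be obtained from $\Pi$ by discarding the patterns of horizon $0$, lowering the other horizons by one, and intersecting all sets with $C$.

**Proposition 9.** *For every $(G',T')$, the acceptance probability of a program equals*
$$\sum_{\mathcal Y}\gamma(\mathcal Y)\;\mathbb 1[\text{no cross arc is in }F_{\mathcal Y}]\prod_C\mathbb 1[(G'[C],T_C)\text{ avoids }\Pi_{\mathcal Y}\downarrow C],\tag{3}$$
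*where $\mathcal Y$ ranges over lists of subsets of a bounded length and $C$ over the components of $G'$. The data $\gamma(\mathcal Y)$, $F_{\mathcal Y}$ and $\Pi_{\mathcal Y}$ do not depend on $(G',T')$, and they have the following properties.*

- *The number $\gamma(\mathcal Y)$ is computable in polynomial time from the joint profile of the input and $\mathcal Y$.*
- *The set $F_{\mathcal Y}$ is a union of products $Y\times Y'$. Their factors, and the sets in $\Pi_{\mathcal Y}$, are Boolean combinations of the input sets and $\mathcal Y$, determined by that profile.*
- *The list $\Pi_{\mathcal Y}$ has one pattern for each inner query on some branch, with the same horizon as that query.*

*Proof.* A *transcript* records the singletons drawn and the answers received along a branch. It determines all the queries asked. Its probability is a product with a factor $1/|Y|$ for each draw from a set $Y$, and a factor $\mathbb 1[Q=A]$ for each query with true answer $Q$ and recorded answer $A$.

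Sum over all accepting transcripts, and expand each $\mathbb 1[Q=A]$ by equation (2). Let $\mathcal Y$ list the transcript and the sets $Z$ of these expansions, padded with empty sets. Let $\gamma(\mathcal Y)$ be the product of the signs and the factors $1/|Y|$. Put $\gamma(\mathcal Y)=0$ for lists that do not arise in this way.

For an inner query, $Q\subseteq Z$ says that no component contains an occurrence of the pattern obtained by removing $Z$ from the first set, or from the last set, as appropriate. These patterns form $\Pi_{\mathcal Y}$. Depths in $T_C$ are smaller by one, which accounts for $\downarrow$. For a cross query, $Q\subseteq Z$ forbids the cross arcs in $(Y\setminus Z)\times Y'$, or in $Y\times(Y'\setminus Z)$. These products form $F_{\mathcal Y}$. ∎

#### 3.5.3 The Recursion

Define constants by
$$N_K=0,\qquad N_{D-1}=c\,(1+N_D)\quad(1\le D\le K).$$
Call $\Pi$ *admissible* if it has at most $N_D$ patterns of horizon $D$, for every $D$. For admissible $\Pi$, apply Proposition 9 to the program of Proposition 8. Every list $\Pi_{\mathcal Y}\downarrow C$ is again admissible, because its patterns of horizon $D-1$ come from inner queries of horizon $D$. So the number of constraints stays bounded however deep the recursion goes.

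Let $\mathrm w_r(I,O)$ be the product of the pair weights of the pairs containing $r$. Let $a_{\mathcal Y}$ be the total weight of the assemblies on $X'$ with the following weights. Non-adjacent pairs have weight $\rho^{00}$. Arcs have weight $\rho^{10}$, except that arcs in $F_{\mathcal Y}$ have weight $0$. A block $C$ has weight
$$s(C)=\frac1{|C\cap E_{\rm in}|}\sum_{r'\in C\cap E_{\rm in}}S(C,r',\Pi_{\mathcal Y}\downarrow C)\tag{4}$$
if it meets both $E_{\rm in}$ and $E_{\rm out}$, and weight $0$ otherwise.

**Proposition 10.** *For admissible $\Pi$ and $|X|\ge2$,*
$$S(X,r,\Pi)=\sum_{I,O,E_{\rm in},E_{\rm out}\subseteq X'}\mathrm w_r(I,O)\sum_{\mathcal Y}\gamma(\mathcal Y)\,a_{\mathcal Y}.\tag{5}$$

*Proof.* Put $\mu(G',T')=0$ unless every component $C$ meets $E_{\rm out}$ and has $r_C\in E_{\rm in}$. In that case put
$$\mu(G',T')=\prod_C\frac{\Pr(T_C)}{|C\cap E_{\rm in}|},$$
where $\Pr(T_C)$ refers to a random elimination of $G'[C]$ rooted at $r_C$. Consider
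$$\sum_{I,O,E_{\rm in},E_{\rm out}}\mathrm w_r(I,O)\sum_{(G',T')}\mathrm w(G')\,\mu(G',T')\,\Pr[\text{the program accepts}],\tag{6}$$
where $G'$ ranges over the digraphs on $X'$ whose components are good.

By Proposition 8(2), only the true sets of entries and exits contribute. For these sets, $\mu\ne0$ exactly when $G$ is strong and $T'$ is an elimination of $G$. In that case $\mu$ is the probability of this elimination. If $G$ is good, so are all components of $G'$. Hence, by Proposition 8(3), expression (6) equals $S(X,r,\Pi)$.

Now substitute (3) into (6), and fix $I,O,E_{\rm in},E_{\rm out}$ and $\mathcal Y$. A pair $(G',T')$ is an assembly together with a good digraph, a root and an elimination on each block. The summand is a product over the blocks and over the pairs in different blocks. Summing within a block gives (4), and summing over the assemblies gives $a_{\mathcal Y}$. ∎

We tabulate $S(X,r,\Pi)$ for admissible $\Pi$ in order of increasing $|X|\le n$. For $X=\{r\}$, the value is $0$ if some pattern $(Y_1;D)$ has $r\in Y_1$, and $1$ otherwise.

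A value depends only on the shape of $\Pi$ and on the profile of the types, $\{r\}$ and the sets of $\Pi$. There are boundedly many admissible shapes, so the table has polynomial size. Grouping by profiles reduces (5) to polynomially many terms. Each $a_{\mathcal Y}$ is computed by Proposition 1, taking as types the regions of the Venn diagram of all sets involved. The block weights (4) use only earlier table entries. Finally, Proposition 1 applied to the values $S(X,r,\emptyset)$ gives the inner sum of equation (1). We have proved:

**Theorem 6.** *For every finite $L$, the axiom $\mathit{Cyc}_L(R)$ is domain-liftable.*

### 3.6 The Dichotomy

**Theorem 7.** *Let $L$ be basic. If $L$ is finite, or if $d\mathbb N\setminus\{1,2\}\subseteq L\subseteq d\mathbb N$ for some $d\ge1$, then $\mathit{Cyc}_L(R)$ is domain-liftable. Otherwise it is $\#\mathrm P_1$-hard.*

*Proof.* The first claim follows from Theorems 5 and 6. For the second, an infinite basic set has the form $L=P\setminus F$. Here $F$ is finite and $P=\{j\in\mathbb N:j\bmod p\in\Lambda\}$ for some non-empty $\Lambda\subseteq\mathbb Z_p$. Replacing $p$ by a multiple, we may assume that $p$ exceeds every element of $F$.

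If $\Lambda$ is not closed under addition, choose $a,b\in P$ with $a+b\notin P$. Then Theorem 3 applies.

Otherwise $\Lambda$ is a subgroup, so $P=d\mathbb N$ for some $d$. By assumption, some multiple $f\ge3$ of $d$ is missing from $L$. The largest such $f$ satisfies the hypothesis of Theorem 4. ∎

### 3.7 Disjoint Cycles

One can also relax acyclicity by allowing few disjoint cycles, of any lengths.

**Definition 6.** An interpretation $\omega$ satisfies $\mathit{Pack}_\nu(R)$ if $\omega_R$ does not contain $\nu+1$ pairwise vertex-disjoint cycles.

The case $\nu=0$ is the DAG axiom.

**Theorem 8.** *For every fixed $\nu\ge1$, the axiom $\mathit{Pack}_\nu(R)$ is $\#\mathrm P_1$-hard.*

*Proof.* Take the structures from the proof of Theorem 3, without spans, and replace the arcs at $z_1,z_2$ by
$$\mathit{Right}\to z_1\to\mathit{Left},\qquad\mathit{Bottom}\to z_2\to\mathit{Top}.$$
A linked frame gives two disjoint cycles. In an unlinked frame, $\Gamma$ is acyclic by Proposition 4. Two disjoint cycles would then pass through $z_1$ and $z_2$ separately, and deleting these vertices would show that the frame is linked. So there are two disjoint cycles exactly when the frame is not a square.

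Add $3(\nu-1)$ individually named elements that form $\nu-1$ isolated triangles. The resulting sentence has $(m^2+3\nu-1)!\,\mathrm{Til}(m,k)$ models satisfying $\mathit{Pack}_\nu(R)$. ∎

## Conclusion

We have classified the relaxations of the DAG axiom obtained by forbidding finitely many lengths, upper ranges and residue classes, for $\mathrm C^2$ with cardinality constraints. Up to loops and 2-cycles, finite sets of lengths and the multiples of one number are domain-liftable, and all other cases are $\#\mathrm P_1$-hard. Every fixed positive bound on the number of disjoint cycles is hard as well.

The exponent in Theorem 6 grows very quickly with $\ell$, and a practical algorithm remains to be found. We also do not classify all non-basic sets. Among the eventually periodic sets, the case analysis of Theorem 7 leaves one family open. These sets consist of all multiples of some $d$ from 3 onwards and finitely many further lengths, at least one of which exceeds 1 and is not divisible by $d$. The axiom "every odd cycle is a triangle" is an example.

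## Appendix

**Proof of Proposition 2.** Start from the system of Theorem 2 and add fresh tiles $\sigma'_1,\dots,\sigma'_4$. Allow $(\sigma'_i,\sigma'_j)$ horizontally if $(i,j)\in\{(1,2),(2,3),(3,3),(3,4),(4,4)\}$ and $(\sigma_i,\sigma_j)\in\mathit{Hor}$. Allow $\sigma'_i$ above an old tile whenever $\sigma_i$ is allowed there. Allow no other pair involving a fresh tile.

If the corner carries $\sigma'_1$, then fresh tiles occupy exactly the first row. On a square of side $a+b+2$, requiring $a$ copies of $\sigma'_3$ forces that row to be $\sigma'_1\sigma'_2(\sigma'_3)^a(\sigma'_4)^b$. These tilings correspond bijectively to those of Theorem 2.

To make the side divisible by 3, replace each tile $\sigma$ by nine tiles $(\sigma,i,j)$ with $i,j\in\{0,1,2\}$. To the right of $(\sigma,i,j)$ allow only $(\sigma,i+1,j)$ if $i<2$. If $i=2$, allow the tiles $(\tilde\sigma,0,j)$ such that $\tilde\sigma$ was allowed to the right of $\sigma$. Treat the vertical direction in the same way, using $j$. Put $\sigma_0=(\sigma'_1,0,0)$ and $\sigma_*=(\sigma'_3,0,0)$.

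The corner determines the last two coordinates of every tile, and the first coordinate is constant on each $3\times3$ block. So $\mathrm{Til}(3(a+b+2),a)$ equals the count in Theorem 2. ∎

**Proof of Proposition 3.** The sentence $\Psi$ uses fresh unary predicates to give each element of $U_i$ a position in $[\lambda_i]$. Call the element *first* if its position is $1$, and *last* if it is $\lambda_i$. A fresh binary predicate $\mathit{Next}$ raises the position by one and preserves all old unary predicates. Every non-last element has exactly one $\mathit{Next}$-successor, and every non-first element has exactly one $\mathit{Next}$-predecessor. The domain thus splits into paths, those in $U_i$ having $\lambda_i$ vertices.

Old binary predicates may hold only from a last element to a first element. In each conjunct of $\Phi$, restrict $x$ to last elements and $y$ to first elements. Let the cardinality constraints count first elements, through auxiliary predicates defined for this purpose. Finally, define $R'=R\cup\mathit{Next}$.

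Since $\Phi$ is one-way, the restricted conjuncts hold exactly when contracting the paths gives a model of $\Phi$. The cycles of $R'$ are the cycles of the contracted relation $R$, with each vertex replaced by its path. Their lengths are therefore the total spans.

Let $N'$ be the number of models of $\Psi\land\mathit{Cyc}_L(R')$ on $[n']$. Consider such a model together with a numbering of its $n$ paths. This carries the same information as one of the $N$ models on $[n]$, together with a bijection from its $n'$ pairs (element, position) to $[n']$. Hence $N'\cdot n!=N\cdot n'!$. ∎
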